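# Nearly exhaustive neighborhoods for minimum-trace hill climbing and a rapidly mixing random-to-random sampler under weakly increasing error variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that hill climbing for the minimum-trace directed acyclic graph (DAG) can be guaranteed to avoid strict local optima only if its neighborhood is nearly the whole permutation space. For $p$ variables, every ordering must have at least $p!/(40\log p)^{2p}=(p!)^{1-o(1)}$ neighbors, even when the error variances are equal and no node has more than four parents. An exponential bound for weak local optima holds with coefficients of constant size. We then show that random-to-random moves suffice once each variable carries a real-valued label. They become the coordinate updates of a Gibbs sampler for a concave dual objective. This sampler contracts for every positive definite input matrix, at a rate that depends only on its temperature and the largest variance inflation factor. Under weakly increasing error variances, it finds the true DAG in a number of moves polynomial in $p$, the inverse signal strength and the logarithm of the condition number.

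*Keywords:* Causal discovery; Directed acyclic graph; Exact neighborhood; Gibbs sampler; Hill climbing algorithm; Mixing time.

## 1 Introduction

We study local search over causal orderings in Gaussian linear structural equation models. The true directed acyclic graph (DAG) is identifiable when the error variances are equal (Peters and Bühlmann, 2014) or weakly increasing along a causal ordering (Park, 2020). It can then be recovered by removing one source or sink at a time (Ghoshal and Honorio, 2018; Chen et al., 2019). Order-based methods instead compare whole orderings and move between them, by hill climbing (Teyssier and Koller, 2005) or Markov chain Monte Carlo (Friedman and Koller, 2003). A natural score is the sum of the residual variances, whose minimizer gives the minimum-trace DAG (Aragam et al., 2019; Chang et al., 2024).

Chang and Kim (2025) show that the minimum-trace DAG is the true DAG under weakly increasing error variances. Under a further condition on conditional variances, they show that the random-to-random (R2R) neighborhood, of size $p(p-1)/2$, has no strict local optima. Their simulations find none even without imposing that condition, while two other neighborhoods of the same size have some. They suggest that R2R may be an optimal neighborhood and raise the possibility of polynomial-time convergence. Later work adopts R2R moves partly on this basis (Chang and Taskin, 2026; Taskin et al., 2026). Two questions remain. How large must a neighborhood be if only the identifiability condition is assumed? Can R2R moves reach the true DAG in polynomial time under that condition?

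This paper answers the first question up to lower-order terms in the exponent: the smallest neighborhood without strict local optima has size $(p!)^{1-o(1)}$. No small neighborhood works, whatever its scheme. Enumerating an adequate neighborhood even once takes longer than solving the problem by dynamic programming over all $2^p$ subsets (Silander and Myllymäki, 2006). The closest result we know of is the lower bound of Savage et al. (1976) for the traveling salesman problem, where the objective is linear in freely chosen costs. Here the objective is nonlinear, and all instances come from an identifiable model that can be solved in polynomial time.

For the second question, we keep the moves and change the rule that selects them. We attach a label to each variable, order the variables by their labels, and resample one label at a time. We prove a mixing bound for this chain that holds for every positive definite input, and we show that its stationary law concentrates on the true orderings under weakly increasing error variances. Earlier guarantees for DAG samplers rely on assumptions about the data. Zhou and Chang (2023) prove rapid mixing on equivalence classes under sparsity and signal conditions. Chang et al. (2024) bound the time spent at a local mode under conditions on the edge weights, and leave rapid mixing of their order sampler open.

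## 2 Hill climbing algorithms with arbitrary neighborhoods

### 2.1 Preliminary

Let $G^*$ be a DAG on $[p]=\{1,\dots,p\}$, and let

$$
\mathsf X=(B^*)^{\mathrm T}\mathsf X+\epsilon,\qquad \epsilon\sim \mathrm{MVN}_p(0,\Omega^*),\qquad \Omega^*=\mathrm{diag}(\omega_1^*,\dots,\omega_p^*), \tag{1}
$$

where $B^*_{ij}\ne0$ if and only if $i\to j\in G^*$. Write $\Sigma^*$ for the covariance matrix of $\mathsf X$.

An ordering $\sigma\in\mathbb S^p$ is a list $(\sigma(1),\dots,\sigma(p))$ of the nodes, and $\mathrm{PRED}_j(\sigma)$ is the set of nodes listed before $j$. We say that $\sigma$ *reverses* the edge $i\to j$ if it lists $j$ before $i$. The true orderings are those that reverse no edge, and they form the set $[\sigma^*]$. The error variances are *weakly increasing* if $\omega^*_{\sigma^*(1)}\le\dots\le\omega^*_{\sigma^*(p)}$ for some true ordering $\sigma^*$.

Each ordering has residual variances and a trace,

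$$
\omega_j^\sigma=\mathrm{Var}(\mathsf X_j\mid \mathsf X_{\mathrm{PRED}_j(\sigma)}),\qquad \mathrm{tr}(\Omega_\sigma)=\sum_{j=1}^p\omega_j^\sigma .
$$

The product $\prod_j\omega_j^\sigma$ equals $\det\Sigma^*$ for every $\sigma$. If $\sigma\in[\sigma^*]$, then $\omega_j^\sigma=\omega_j^*$, and regressing each variable on its predecessors returns $B^*$. Under weakly increasing error variances, the minimizers of the trace are exactly the true orderings (Chang and Kim, 2025, Theorem 1).

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

### 2.2 The size of a neighborhood without strict local optima

**Definition 1** (Neighborhood and local optima). A neighborhood assigns to each $\sigma\in\mathbb S^p$ a set $\mathcal N(\sigma)\subseteq\mathbb S^p\setminus\{\sigma\}$ that does not depend on the model. An ordering $\sigma\notin[\sigma^*]$ is a *weak local optimum* if $\mathrm{tr}(\Omega_\rho)\ge\mathrm{tr}(\Omega_\sigma)$ for all $\rho\in\mathcal N(\sigma)$. It is a *strict local optimum* if all these inequalities are strict.

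Hill climbing moves to a neighbor of strictly smaller trace, so it stops at either kind of local optimum. The definition imposes no symmetry or other structure on $\mathcal N$. Independence from the model is needed, since otherwise one could declare a true ordering to be the only neighbor.

**Theorem 1.** *Let $p$ be sufficiently large and put $M_p=p!/(40\log p)^{2p}$. For every $\sigma\in\mathbb S^p$ there is a finite nonempty family of models (1) with the following properties.*

*(a) In each model, $\Omega^*=I$, every node has at most four parents, the nonzero coefficients lie in $[p^{-30},1]$, the eigenvalues of $\Sigma^*$ lie in $[1/2,2]$, and $\sigma\notin[\sigma^*]$.*

*(b) Each ordering $\rho\neq\sigma$ satisfies $\mathrm{tr}(\Omega_\rho)\le\mathrm{tr}(\Omega_\sigma)$ in at most a fraction $1/M_p$ of the models.*

*Consequently, if $|\mathcal N(\sigma)|<M_p$, then $\sigma$ is a strict local optimum in one of these models.*

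*Proof.* See Section A.2. ∎

The neighborhood consisting of all other orderings has no local optima under weakly increasing error variances. The minimum size is therefore $(p!)^{1-o(1)}$. The lower bound applies at every ordering separately.

The proof uses a description of the trace for weak edges. Suppose that $\Omega^*=I$ and $(B^*_{ij})^2=\theta w_{ij}$. Define the *imbalance* of node $j$ and the *energy* of an ordering $\rho$ by

$$
d_j(\rho)=\sum_{i\to j\text{ reversed}}w_{ij}-\sum_{j\to i\text{ reversed}}w_{ji},\qquad E(\rho)=\|d(\rho)\|^2. \tag{2}
$$

Then $\mathrm{tr}(\Omega_\rho)=p+\theta^2E(\rho)/2+o(\theta^2)$ as $\theta\to0$. Thus many reversed edges cost little when their weights nearly balance at every node, while correcting only some of them is expensive. We build models in which any improvement must correct almost all of these edges at once, and doing so requires guessing almost the entire true ordering.

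The coefficients in Theorem 1 shrink polynomially with $p$, and we have not optimized the exponent. An exponential bound holds with coefficients of constant size.

**Theorem 2.** *There is a universal constant $b>0$ such that the following holds for $p\ge8$. If $|\mathcal N(\sigma)|<2^p/p^8$, then $\sigma$ is a weak local optimum in a model with $\Omega^*=I$ whose DAG consists of two disjoint directed paths with coefficients in $[b,2b]$.*

*Proof.* See Section A.3. ∎

**Remark 1** (On the existing result for R2R). Theorem 2 of Chang and Kim (2025) assumes that, for $i<j$, the error variance of $\mathsf X_{\sigma^*(i)}$ is at most the variance of $\mathsf X_{\sigma^*(j)}$ given all other variables. When $\Omega^*=I$, the variance of $\mathsf X_l$ given all others is $\{1+\sum_k(B^*_{lk})^2\}^{-1}$, so only $\sigma^*(1)$ may have children. Our Theorem 1 shows that this assumption cannot be dropped, for R2R or for any other neighborhood of practical size.

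**Remark 2** (Perturbations and random proposals). A strict local optimum is defined by finitely many strict inequalities. It therefore persists on an open set of parameters, which includes strictly increasing error variances, and for the sample covariance matrix with probability tending to one as the sample size grows. Averaging part (b) also covers Metropolis–Hastings proposals. For any proposal distribution at $\sigma$ fixed in advance, there is a model in which it offers a different ordering of no larger trace with probability at most $1/M_p$.

## 3 Random-to-random sampling on the permutation space

In this section the input is an arbitrary positive definite matrix $\Sigma$, such as a sample covariance matrix. Conditional variances are computed under $\mathrm{MVN}_p(0,\Sigma)$. Let $x^\sigma=(\log\omega_j^\sigma)_{j\in[p]}$. For a vector of labels $\eta\in\mathbb R^p$, let $\sigma(\eta)$ list the nodes by increasing label, with ties broken by a fixed rule. Define

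$$
h(\eta)=\langle\eta,x^{\sigma(\eta)}\rangle=\min_{\sigma\in\mathbb S^p}\langle\eta,x^\sigma\rangle . \tag{3}
$$

The second equality is Lemma 2 below, and it shows that $h$ is concave. For every $\sigma$,

$$
h(\eta)-\|\eta\|^2/2\le\|x^\sigma\|^2/2-\|\eta-x^\sigma\|^2/2 .
$$

The left side is thus a dual objective for minimizing the sum of squared log residual variances. If $\Sigma=\Sigma^*$ and the error variances are weakly increasing, equality holds at $\sigma=\sigma^*$ and $\eta=(\log\omega_j^*)_j$, so this $\eta$ is the unique maximizer.

For an inverse temperature $\lambda>0$, we sample from the density

$$
\pi_\lambda(\eta)\propto\exp\big[\lambda\{h(\eta)-\|\eta\|^2/2\}\big].
$$

Given the other labels, $\eta_j$ has density

$$
f_j(y;\eta)\propto\exp\Big\{\lambda\int_0^y g_j(z;\eta)\,dz-\frac{\lambda y^2}{2}\Big\},\qquad g_j(z;\eta)=\log\mathrm{Var}(\mathsf X_j\mid \mathsf X_i:\ i\ne j,\ \eta_i<z). \tag{4}
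$$

This is a mixture of at most $p$ truncated normal densities, one for each position of node $j$. One Cholesky factorization gives all the required conditional variances.

> **Algorithm 1: Gibbs sampler with random-to-random moves**
>
> **Input:** A positive definite matrix $\Sigma$, initial labels $\eta$, an inverse temperature $\lambda$, and a number of sweeps $T$.
>
> Repeat $T$ times: for $j=1,\dots,p$, replace $\eta_j$ by a draw from $f_j(\cdot\,;\eta)$.
>
> **Output:** The ordering $\sigma(\eta)$.

Each update removes one node from the ordering and reinserts it. When the ordering changes, the move is an R2R or reversed R2R move in the terminology of Chang and Kim (2025). Let

$$
R=\max_{j\in[p]}\log\{\Sigma_{jj}(\Sigma^{-1})_{jj}\}
$$

be the logarithm of the largest variance inflation factor. It is at most the logarithm of the condition number of $\Sigma$.

**Theorem 3.** *For every positive definite $\Sigma$ and every $\lambda>0$, two runs of Algorithm 1 can be coupled so that, with probability one, their labels after $t$ sweeps satisfy*

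$$
\|\eta^{(t)}-\tilde\eta^{(t)}\|_\infty\le\Big(1-\frac1{3+\lambda R^2}\Big)^t\|\eta^{(0)}-\tilde\eta^{(0)}\|_\infty .
$$

*Moreover, with $D=\max_j|\eta_j^{(0)}-\log\Sigma_{jj}|$, the total variation distance between the law of $\eta^{(t+1)}$ and $\pi_\lambda$ is at most*

$$
2p\lambda R\,\big\{D+p^{1/2}(R+\lambda^{-1/2})\big\}\exp\Big(-\frac{t}{3+\lambda R^2}\Big).
$$

*Proof.* See Section A.4. ∎

It remains to choose $\lambda$. Suppose that $G^*$ has at least one edge. Let $L$ be the number of edges on its longest directed path, and define the signal strength

$$
\Delta=\min_{i\to j\in G^*}\log\Big[1+\frac{(B_{ij}^*)^2}{\omega_j^*\{(\Sigma^*)^{-1}\}_{ii}}\Big].
$$

If $\Sigma^*$ has condition number $\kappa$ and all nonzero coefficients have modulus at least $\beta$, then $\Delta\ge\log(1+\beta^2/\kappa)$.

**Theorem 4.** *Consider the model (1) with weakly increasing error variances. Suppose that the input satisfies $e^{-\varepsilon}\Sigma^*\preceq\Sigma\preceq e^{\varepsilon}\Sigma^*$ for some $\varepsilon\ge0$. Then*

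$$
\pi_\lambda\{\sigma(\eta)\notin[\sigma^*]\}\le\frac{pL(\lambda^{-1/2}+2\varepsilon)}{2\Delta}.
$$

*If also $\log(\omega_j^*/\omega_i^*)\ge\gamma>0$ for every edge $i\to j$, this probability is at most $p(\lambda^{-1}+\varepsilon^2/4)/(\gamma\Delta)$.*

*Proof.* See Section A.5. ∎

**Corollary 1** (Recovery in polynomial time). *Assume weakly increasing error variances, fix $\alpha\in(0,1)$, and take $\lambda\ge1+4p^2L^2/(\alpha\Delta)^2$. There is a universal constant $C$ such that, with $\Sigma=\Sigma^*$ and*

$$
T\ge C\lambda(1+\log\kappa)^2\log\{p\lambda(2+D+\log\kappa)/\alpha\},
$$

*Algorithm 1 returns a true ordering with probability at least $1-\alpha$. If instead $\Sigma=X^{\mathrm T}X/n$, where the $n$ rows of $X$ are independent copies of $\mathsf X$ and $n\ge\max\{16p,\,576p^3L^2/(\alpha\Delta)^2\}$, the same holds with probability at least $1-\alpha-2e^{-p/2}$.*

*Proof.* See Section B. ∎

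The corollary needs no sparsity, no faithfulness, and no further condition on conditional variances. On the models of Theorem 1, Algorithm 1 escapes from $\sigma$ and finds the true DAG in polynomially many moves.

**Remark 3** (Comparison with existing methods). Identity (3) is the greedy theorem of Edmonds (1970) for the submodular function $S\mapsto\log\det\Sigma_{SS}$, and $\eta\mapsto-h(-\eta)$ is its extension in the sense of Lovász (1983). The mode of $\pi_\lambda$ is the minimum-norm base of Fujishige (1980). Wang and Bhattacharyya (2022) use the same submodularity to learn chain graphs, and Iyer and Bilmes (2013) use Lovász extensions to model rankings.

The mixing bounds of Ascolani et al. (2024) and Wadia (2024) for log-concave Gibbs samplers require smooth interactions between coordinates, whereas $h$ has kinks where labels meet. Our proof combines monotone coupling (Propp and Wilson, 1996) and one-shot coupling (Roberts and Rosenthal, 2002) with a uniform bound on how quantiles respond to exponential tilting.

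**Remark 4** (Scope). The law $\pi_\lambda$ is not the posterior of Chang et al. (2024), and Theorem 3 makes no claim about that posterior. Sequential source removal also needs fewer observations than Corollary 1 requires. The contribution of this section is a convergence guarantee for local moves on whole orderings, from any starting point.

# Appendix

## A Proofs

### A.1 Auxiliary results

The first lemma is used for Theorems 1 and 2. Put $\phi(y)=y-1-\log y\ge0$.

**Lemma 1** (Weak edges). *Let $\Omega^*=I$, $(B_{ij}^*)^2=\theta w_{ij}$ and $\|B^*\|\le\delta\le1/4$. For every ordering $\rho$ and node $j$,*

$$
\mathrm{tr}(\Omega_\rho)-p=\sum_{i=1}^p\phi(\omega_i^\rho),\qquad \phi(\omega_j^\rho)=\theta^2d_j(\rho)^2/2+O(\delta^5),
$$

*with a universal implied constant.*

*Proof.* The first identity holds because $\prod_i\omega_i^\rho=1$. Write $B=B^*$. In operator norm,

$$
\Sigma^*=(I-B^{\mathrm T})^{-1}(I-B)^{-1}=I+B+B^{\mathrm T}+B^{\mathrm T}B+B^2+(B^{\mathrm T})^2+O(\delta^3).
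$$

By acyclicity, $B_{ij}B_{ji}=0$ for all $i,j$. Hence $\Sigma^*_{jj}=1+\sum_iB_{ij}^2+O(\delta^3)$.

Let $P=\mathrm{PRED}_j(\rho)$. Then $\Sigma^*_{Pj}=(B+B^{\mathrm T})_{Pj}+O(\delta^2)$ in Euclidean norm, and $(\Sigma^*_{PP})^{-1}=I+O(\delta)$. The Schur complement formula gives

$$
\omega_j^\rho=1+\sum_iB_{ij}^2-\sum_{i\in P}(B_{ij}^2+B_{ji}^2)+O(\delta^3)=1+\theta d_j(\rho)+O(\delta^3).
$$

Rows and columns of $B$ have norm at most $\delta$, so $|\theta d_j(\rho)|\le\delta^2$. The eigenvalues of $\Sigma^*$, and hence $\omega_j^\rho$, lie in $[(1+\delta)^{-2},(1-\delta)^{-2}]\subset[1/2,2]$. On this interval $\phi(y)=(y-1)^2/2+O(|y-1|^3)$. ∎

The next lemma is Edmonds' greedy theorem. Its first inequality is also the main step in Lemma 4 of Chang and Kim (2025).

**Lemma 2** (Sorting). *Let $\Sigma$ be positive definite and let $S$ be a terminal segment of an ordering $\tau$. For every $\sigma$, we have $\sum_{j\in S}(x_j^\sigma-x_j^\tau)\ge0$, with equality if $S=[p]$. Hence, if $c\in\mathbb R^p$ is weakly increasing along $\tau$,*

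$$
\langle c,x^\sigma-x^\tau\rangle=\int_{-\infty}^{\infty}\sum_{j:\,c_j>t}(x_j^\sigma-x_j^\tau)\,dt\ge0, \tag{5}
$$

*and the integrand is nonnegative.*

*Proof.* Move all nodes outside $S$ to the front of $\sigma$, keeping the order within $S$. This enlarges the predecessor set of each node in $S$, so it cannot increase $\sum_{j\in S}x_j^\sigma$. The new sum is $\log\det\Sigma-\log\det\Sigma_{S^cS^c}$, which equals $\sum_{j\in S}x_j^\tau$. The identity in (5) holds because the coordinates of $x^\sigma-x^\tau$ sum to zero. Each set $\{j:c_j>t\}$ is a terminal segment of $\tau$. ∎

**Lemma 3** (Separation). *Compute $x^\sigma$ from $\Sigma^*$ and put $x^*=(\log\omega_j^*)_j$. Suppose that $c_j-c_i\ge1$ for every edge $i\to j$. Then $\langle c,x^\sigma-x^*\rangle\ge\Delta$ for every $\sigma\notin[\sigma^*]$.*

*Proof.* Sorting $c$ gives a true ordering $\tau$, so (5) holds with $x^\tau=x^*$. Among the edges $i\to j$ reversed by $\sigma$, choose one with $c_j$ largest.

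Fix $t\in[c_j-1,c_j)$ and a node $l$ with $c_l>t$. Every descendant of $l$ has a value of $c$ greater than $c_j$, so no edge into it is reversed. Hence $l$ precedes all its descendants in $\sigma$. The error $\epsilon_l$ is then independent of the variables indexed by the predecessors and parents of $l$, which gives

$$
\omega_l^\sigma=\omega_l^*+v^{\mathrm T}\Sigma^*v\ge\omega_l^* .
$$

Here $v$ is column $l$ of $B^*$ minus the coefficient vector for regressing $\mathsf X_l$ on its predecessors.

For $l=j$ we have $v_i=B_{ij}^*$, and the Cauchy–Schwarz inequality gives $v^{\mathrm T}\Sigma^*v\ge v_i^2/\{(\Sigma^*)^{-1}\}_{ii}$. The integrand in (5) is therefore at least $\Delta$ on an interval of length one. ∎

**Lemma 4** (Integration by parts). *If $\eta\sim\pi_\lambda$, then for every fixed $c\in\mathbb R^p$,*

$$
\mathbb E\,\eta=\mathbb E\,x^{\sigma(\eta)},\qquad \mathbb E\|\eta-c\|^2=p/\lambda+\mathbb E\langle\eta-c,\,x^{\sigma(\eta)}-c\rangle .
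$$

*Proof.* The density is locally Lipschitz and has Gaussian tails. By (3), $\nabla\log\pi_\lambda(\eta)=\lambda(x^{\sigma(\eta)}-\eta)$ almost everywhere. Integration by parts gives $\mathbb E\nabla\log\pi_\lambda=0$ and $\mathbb E\langle\eta-c,\nabla\log\pi_\lambda\rangle=-p$. ∎

The last lemma is the source of the contraction in Theorem 3.

**Lemma 5** (Quantiles under tilting). *Let $g$ be a step function with finitely many jumps and values in an interval of length $R$. Let $q_t(u)$ be the $u$-quantile of the density*

$$
f_t(y)\propto\exp\Big\{\lambda\int_0^yg(z)\,dz-\lambda y^2/2-\lambda ty\Big\}.
$$

*Then $q_t(u)\le q_0(u)-t/(3+\lambda R^2)$ for all $t\ge0$ and $u\in(0,1)$.*

*Proof.* Let $\mu_t$ be the mean of $f_t$. Differentiating $\int_{-\infty}^{q_t(u)}f_t=u$ in $t$ gives

$$
\partial_tq_t(u)=-K_t(q_t(u)),\qquad K_t(y)=\frac{\lambda}{f_t(y)}\int_y^\infty(z-\mu_t)f_t(z)\,dz .
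$$

It suffices to show that $K_t(y)\ge1/(3+\lambda R^2)$ for all $y$.

The derivative of $\log f_t$ is $\lambda\{g(y)-t-y\}$ and has mean zero under $f_t$. Thus $\mu_t$ is the mean of $g-t$, and $|g(y)-t-\mu_t|\le R$ for all $y$.

Suppose that $a=y-\mu_t\ge0$. For $z\ge0$ we have $f_t(y+z)/f_t(y)\ge e^{-\lambda\{(a+R)z+z^2/2\}}$. Therefore

$$
\begin{aligned}
K_t(y)&\ge\lambda\int_0^\infty(a+z)e^{-\lambda\{(a+R)z+z^2/2\}}\,dz\\
&=1-\lambda R\int_0^\infty e^{-\lambda\{(a+R)z+z^2/2\}}\,dz\ \ge\ 1-rI_0,
\end{aligned}
$$

where $r=\lambda^{1/2}R$ and $I_k=\int_0^\infty z^ke^{-rz-z^2/2}\,dz$. Integration by parts gives

$$
rI_0+I_1=1,\qquad rI_1+I_2=I_0,\qquad rI_2+I_3=2I_1 .
$$

Hence $1=I_1+r^2I_1+rI_2\le(3+r^2)I_1$, and $K_t(y)\ge I_1\ge1/(3+r^2)$.

For $y<\mu_t$, write $K_t(y)=\lambda f_t(y)^{-1}\int_{-\infty}^y(\mu_t-z)f_t(z)\,dz$ and apply the same argument to $f_t(y-z)$ with $a=\mu_t-y$. ∎

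### A.2 Proof of Theorem 1

**The family of models.** Put

$$
k=\lceil\log p\rceil,\qquad \ell=k^2,\qquad m=\Big\lfloor\frac{p-1}{k^2+2k+2}\Big\rfloor,\qquad N=m\ell,\qquad H=p-1-N-m(k+2).
$$

Then $H\ge mk$. For large $p$ we also have $k,m\ge2$ and $p-N\le3p/k$. Name the nodes by their positions in $\sigma$, so that

$$
\sigma=(Y_1,v_1,\ \dots,\ Y_m,v_m,\ \ r_1,\dots,r_N,\ \ u_1,\dots,u_m,\ \ s,\ z_H,\dots,z_1),
$$

where $Y_a$ stands for the list $y_{a,k},\dots,y_{a,1}$.

There is one model for each ordered partition $(A_1,\dots,A_m)$ of $\{r_1,\dots,r_N\}$ into blocks of size $\ell$. List each block in the order given by $\sigma$, and define

$$
\tau=(z_1,\dots,z_H,\ s,\ \ A_1,u_1,v_1,\ \dots,\ A_m,u_m,v_m,\ \ y_{1,1},\dots,y_{1,k},\ \dots,\ y_{m,1},\dots,y_{m,k}).
$$

The DAG has three kinds of edges, all directed along $\tau$.

1. *Tree edges.* With $z_{H+1}=s$, the trunk consists of the edges $z_i\to z_{i+1}$, with base weight $im/H$, for $i\in[H]$. For $a\in[m]$, branch $a$ is the path
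$$s\to u_a\to v_a\to y_{a,1}\to\dots\to y_{a,k}.$$
Its first three edges have base weight $1$, and $y_{a,i}\to y_{a,i+1}$ has base weight $1-i/k$. The weight of a tree edge is $p^8$ times its base weight.

2. *Rigid edges*, each of weight $p^{10}$ and included only once. These are the edges of the paths $u_1\to\dots\to u_m$ and $v_1\to\dots\to v_m$, and, for each $a$, of the path from $v_{a-1}$ through $A_a$ to $u_a$, with $v_0$ omitted. We also join each pair of consecutive nodes of $\sigma$ that has the same order in $\tau$.

3. *Pinning edges.* Let $P=\{v_m,r_1,\dots,r_N,u_1\}$, a segment of $\sigma$. For $j\in P$, add $z_1\to j$ with weight $c_j=2\{p+1-\tau^{-1}(j)\}$. If $i,j\in P$, with $i$ immediately after $j$ in $\sigma$ but before $j$ in $\tau$, add $i\to j$ with weight $1$. We call these last edges *unit edges*.

The ordering $\sigma$ reverses every tree and pinning edge, and no rigid edge. Each consecutive pair in $\sigma$ is joined by a tree, rigid or unit edge.

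A node $r_i$ has at most four parents: its predecessor on its block's path, its two neighbors in $\sigma$, and $z_1$. The parents of $v_m$ are $u_m$, $v_{m-1}$, $r_1$ and $z_1$. Every other node has at most three parents.

Let $w_{ij}$ denote the weights, and set $\Omega^*=I$ and $B_{ij}^*=(\theta w_{ij})^{1/2}$ with $\theta=p^{-60}$. There are at most $4p$ edges and their weights lie in $[1,p^{10}]$. Thus the nonzero coefficients lie in $[p^{-30},1]$, and $\|B^*\|\le2p^{-49/2}$. This proves (a).

**The energy of the tree.** Let $d^0(\rho)$ and $E_0(\rho)$ be the imbalance and energy (2) computed from the tree edges alone, with their base weights. Under $\sigma$, each $z_i$ with $i\le H$ has imbalance $-m/H$, each $y_{a,i}$ has imbalance $1/k$, and all other imbalances vanish. Hence

$$
E_*:=E_0(\sigma)=m^2/H+m/k\le2m/k .
$$

Let $J(\rho)=\{a:\rho\text{ reverses }u_a\to v_a\}$. We claim that

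$$
E_0(\rho)\le E_*\quad\Longrightarrow\quad \rho\text{ reverses every tree edge, or }|J(\rho)|\le2m/k. \tag{6}
$$

Let $q$ be the number of reversed edges of the form $s\to u_a$.

Suppose first that $z_H\to s$ is not reversed. Then $d_s^0=-q$. Also, $d^0_{u_a}=-1$ for each $a\in J(\rho)$ such that $s\to u_a$ is not reversed. Thus $E_0(\rho)\ge q^2+|J(\rho)|-q\ge|J(\rho)|$, which gives the second alternative in (6).

Suppose instead that $z_H\to s$ is reversed, so that $d_s^0=m-q$. Consider the maximal run of reversed trunk edges ending at $s$, and let it start at $z_i$. The imbalances of $z_i,\dots,z_H$ sum to $-m$. By the Cauchy–Schwarz inequality they contribute at least $m^2/(H-i+1)$, which exceeds $m^2/H$ unless the whole trunk is reversed.

For each reversed edge $s\to u_a$, follow the maximal run of reversed edges down branch $a$. If it ends at $u_a$ or $v_a$, that node contributes $1$. If it ends at $y_{a,i}$, the imbalances of $y_{a,1},\dots,y_{a,i}$ sum to $1$ and contribute at least $1/i$. The contribution is thus at least $1/k$, and is larger unless the whole branch is reversed. Altogether,

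$$
E_0(\rho)\ge m^2/H+(m-q)^2+q/k\ge E_* .
$$

Equality throughout requires $q=m$ and every tree edge to be reversed. This proves (6).

**The total energy.** Call $\rho$ *nearly correct* if it reverses no rigid edge and $|J(\rho)|\le2m/k$. We show that

$$
\rho\ne\sigma\text{ and }\rho\text{ is not nearly correct}\quad\Longrightarrow\quad E(\rho)\ge E(\sigma)+1. \tag{7}
$$

The pinning edges have total weight at most $3p^2$. Hence any ordering $\rho$ that reverses no rigid edge satisfies

$$
\|d(\rho)-p^8d^0(\rho)\|\le6p^2. \tag{8}
$$

In particular, $\|d(\sigma)\|\le p^{17/2}+6p^2$. By (6), three cases cover (7).

*Case 1: $\rho$ reverses a rigid edge $i\to j$.* Let $S$ be the initial segment of $\rho$ ending at $j$. Every reversed edge between $S$ and its complement points into $S$. Thus $\sum_{l\in S}d_l(\rho)\ge p^{10}$, and $\|d(\rho)\|\ge p^{19/2}\ge\|d(\sigma)\|+1$.

*Case 2: $\rho$ reverses no rigid edge and $E_0(\rho)>E_*$.* All base weights are integer multiples of $1/(Hk)$, and $Hk\le p^2$. Hence $E_0(\rho)\ge E_*+p^{-4}$. Since $E_*+1\le p$, it follows that $\|d^0(\rho)\|-\|d^0(\sigma)\|\ge p^{-5}$. By (8),

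$$
\|d(\rho)\|-\|d(\sigma)\|\ge p^3-12p^2\ge1 .
$$

*Case 3: $\rho\ne\sigma$ reverses every tree edge and no rigid edge.* Every other tree node precedes $z_1$ in $\rho$, and every node of $A_a$ precedes $u_a$. So all pinning edges out of $z_1$ are reversed. Thus $\rho$ and $\sigma$ can disagree only on unit edges. Let $n_1$ be the number of unit edges that $\rho$ does not reverse. Since $\rho$ must change the order of some consecutive pair of $\sigma$, we have $n_1\ge1$.

Outside $P$, the imbalances under $\rho$ and $\sigma$ agree. For $j\in P$ the tree imbalance vanishes, so $d_j=c_j+e_j$, where $e_j$ is the imbalance due to unit edges. Each node has at most one incoming and one outgoing unit edge, so $|e_j|\le1$. For both orderings,

$$
\sum_{j\in P}d_j^2=\sum_{j\in P}c_j^2-2\sum_{\text{reversed unit edges }i\to j}(c_i-c_j)+\sum_{j\in P}e_j^2 .
$$

Every unit edge $i\to j$ has $c_i-c_j\ge2$. Passing from $\sigma$ to $\rho$ therefore raises the middle term, including its sign, by at least $4n_1$. It changes at most $2n_1$ of the $e_j$, so it lowers the last term by at most $2n_1$. Hence $E(\rho)\ge E(\sigma)+2$, and (7) is proved.

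By Lemma 1, every $\rho$ as in (7) satisfies

$$
\mathrm{tr}(\Omega_\rho)-\mathrm{tr}(\Omega_\sigma)\ge\theta^2/2-O(p\|B^*\|^5)\ge p^{-120}/2-O(p^{-243/2})>0 .
$$

An ordering $\rho\ne\sigma$ whose trace is at most that of $\sigma$ must therefore be nearly correct.

**Counting.** Fix $\rho$. The set $J=J(\rho)$ does not depend on the partition. Consider a partition for which $\rho$ is nearly correct, and let $a\notin J$. The rigid edges force $A_1,\dots,A_a$ to precede $u_a$, and $A_{a+1},\dots,A_m$ to follow $v_a$. Since $u_a$ precedes $v_a$, the set $A_1\cup\dots\cup A_a$ consists of the first $a\ell$ of the nodes $r_i$ in the order $\rho$.

Thus $\rho$ determines $A_a$ unless $a\in J$ or $a-1\in J$. The undetermined blocks contain at most $2|J|\ell\le4mk\le4p/k$ nodes. Hence $\rho$ is nearly correct for at most $p^{4p/k}\le e^{4p}$ partitions. The total number of partitions is

$$
\frac{N!}{(\ell!)^m}\ge\frac{p!}{p^{\,p-N}\ell^{N}}\ge\frac{p!}{e^{3p}k^{2p}} .
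$$

The fraction in (b) is at most $(e^{7/2}k)^{2p}/p!$, which is at most $1/M_p$ for large $p$. The last assertion of the theorem follows by a union bound over $\mathcal N(\sigma)$. ∎

### A.3 Proof of Theorem 2

Let $m=\lfloor p/2\rfloor$. For each set $A$ of $m$ nodes, form two paths. The first runs through $A$ in the direction opposite to $\sigma$, with weights $2,3,\dots,3,2$. The second runs through $A^c$ in the direction of $\sigma$, with all weights equal to $3$. Put $\Omega^*=I$ and $B^*_{ij}=(\theta w_{ij})^{1/2}$, so that $\|B^*\|=(3\theta)^{1/2}$. We take $\theta\le1/48$. All implied constants below are universal.

We first compute the trace at $\sigma$. The second path contributes nothing to $\sum_j\phi(\omega_j^\sigma)$. Number the first path $1,\dots,m$ along its edges, and let $V_t$ be the variance of its $t$-th variable. By the Markov property, $\omega_t^\sigma=V_t/V_{t+1}$ for $t<m$. For $3\le t\le m-2$,

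$$
V_{t+1}-V_t=3\theta(V_t-V_{t-1}),
$$

and $V_3-V_2=O(\theta)$. These nodes contribute $O(\theta^4)$ in total. The remaining four nodes have imbalances $-2,-1,1,2$, so Lemma 1 gives

$$
\mathrm{tr}(\Omega_\sigma)=p+5\theta^2+O(\theta^{5/2}).
$$

If $\rho$ reverses an edge of the second path, the two ends of a maximal reversed run each have squared imbalance $9$.

Now suppose that $\rho$ reverses an edge of weight $3$ in the first path, but not that whole path. Consider the maximal reversed run containing this edge. On each side, the run either reaches the end of the path, giving squared imbalances $4$ and $1$, or stops earlier, giving $9$. At least one side stops earlier.

In both situations, at most three nodes have squared imbalances summing to at least $14$. Since $\phi\ge0$, Lemma 1 gives $\mathrm{tr}(\Omega_\rho)\ge p+7\theta^2-O(\theta^{5/2})$. Fix a universal $\theta$ small enough that this exceeds $\mathrm{tr}(\Omega_\sigma)$, and put $b=(2\theta)^{1/2}$.

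The two paths are independent, so an ordering that agrees with $\sigma$ on each of them has the same trace as $\sigma$. An ordering $\rho$ of strictly smaller trace must therefore agree with $\sigma$ on $A^c$, and be opposite to $\sigma$ on $A$ with its two end nodes removed.

If the same $\rho$ has this property for both $A$ and $A'$, then $A\setminus A'$ contains at most one node other than the two ends of $A$. Thus $|A\setminus A'|\le3$, and each $\rho$ improves on $\sigma$ for at most $\sum_{i=0}^3\binom mi\binom{p-m}i\le p^6$ sets. There are $\binom pm\ge2^p/p^2$ sets in all. If $|\mathcal N(\sigma)|<2^p/p^8$, some set admits no improving neighbor. ∎

### A.4 Proof of Theorem 3

The function $g_j(z;\eta)$ in (4) is nonincreasing in $z$ and nondecreasing in each label. It satisfies $g_j(z+t;\eta+t\mathbf 1)=g_j(z;\eta)$. Its values lie between $-\log(\Sigma^{-1})_{jj}$ and $\log\Sigma_{jj}$, an interval of length at most $R$. Let $Q_j(u;\eta)$ be the $u$-quantile of $f_j(\cdot\,;\eta)$, and put $\zeta=1/(3+\lambda R^2)$.

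If $\eta\le\tilde\eta$ coordinatewise, the ratio $f_j(y;\tilde\eta)/f_j(y;\eta)$ is nondecreasing in $y$. Hence $Q_j(u;\eta)\le Q_j(u;\tilde\eta)$. Next, as functions of $y$,

$$
f_j(y+t;\eta+t\mathbf 1)\propto f_j(y;\eta)e^{-\lambda ty}.
$$

Lemma 5 therefore gives $Q_j(u;\eta+t\mathbf 1)\le Q_j(u;\eta)+(1-\zeta)t$ for $t\ge0$.

For arbitrary $\eta$ and $\tilde\eta$, take $t=\|\eta-\tilde\eta\|_\infty$, so that $\tilde\eta\le\eta+t\mathbf 1$ and $\eta\le\tilde\eta+t\mathbf 1$. The two preceding bounds yield

$$
|Q_j(u;\eta)-Q_j(u;\tilde\eta)|\le(1-\zeta)\|\eta-\tilde\eta\|_\infty\qquad\text{for all }u\in(0,1).
$$

Update both runs with the same uniform variable $u$. Their distance never increases. After a sweep, every coordinate differs by at most $1-\zeta$ times the distance at the start of that sweep. This proves the first assertion.

For the second assertion, suppose that $\|\eta-\tilde\eta\|_\infty\le a$. Both $g_j(z;\eta)$ and $g_j(z;\tilde\eta)$ lie between $g_j(z+a;\eta)$ and $g_j(z-a;\eta)$. Thus

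$$
\int|g_j(z;\eta)-g_j(z;\tilde\eta)|\,dz\le\int\{g_j(z-a;\eta)-g_j(z+a;\eta)\}\,dz\le2aR .
$$

The log ratio of the two conditional densities then varies over an interval of length at most $2\lambda aR$. Their ratio is at least $e^{-2\lambda aR}$, so their total variation distance is at most $2\lambda aR$.

Couple each update of a sweep maximally. As long as the updates agree, the distance remains at most $a$. The runs therefore coincide after the sweep, except with probability at most $2p\lambda aR$.

Now start the second run from $\pi_\lambda$. Use the quantile coupling for $t$ sweeps and the maximal coupling for one more. The total variation distance is at most

$$
2p\lambda R\,e^{-\zeta t}\,\mathbb E\|\eta^{(0)}-\tilde\eta^{(0)}\|_\infty .
$$

To bound the expectation, put $c_j=\log\Sigma_{jj}$ and $S^2=\mathbb E\|\tilde\eta^{(0)}-c\|^2$. Since $\|x^\sigma-c\|\le p^{1/2}R$ for all $\sigma$, Lemma 4 gives $S^2\le p/\lambda+p^{1/2}RS$. Hence $S\le p^{1/2}(R+\lambda^{-1/2})$. The expectation is at most $D+S$, which completes the proof. ∎

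### A.5 Proof of Theorem 4

Write $x^\sigma$ for the log residual variances under $\Sigma^*$, and $\hat x^\sigma$ for those under $\Sigma$. A residual variance is the minimum of the covariance quadratic form over an affine set that does not depend on the matrix. Therefore $\|\hat x^\sigma-x^\sigma\|_\infty\le\varepsilon$ for every $\sigma$.

Let $\eta\sim\pi_\lambda$ and $\sigma=\sigma(\eta)$. The labels are weakly increasing along $\sigma$, and $x^*$ is weakly increasing along $\sigma^*$. Two applications of Lemma 2 to $\Sigma^*$ give

$$
\langle\eta,x^\sigma-x^*\rangle\le0\le\langle x^*,x^\sigma-x^*\rangle .
$$

Put $S^2=\mathbb E\|\eta-x^*\|^2$. By Lemma 4,

$$
S^2=p/\lambda+\mathbb E\langle\eta-x^*,x^\sigma-x^*\rangle+\mathbb E\langle\eta-x^*,\hat x^\sigma-x^\sigma\rangle ,
$$

and hence

$$
S^2+\mathbb E\langle x^*,x^\sigma-x^*\rangle\le p/\lambda+p^{1/2}\varepsilon S. \tag{9}
$$

In particular, $S\le p^{1/2}(\lambda^{-1/2}+\varepsilon)$. Lemma 4 also gives $\mathbb E\hat x^\sigma=\mathbb E\eta$, so

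$$
\|\mathbb Ex^\sigma-x^*\|\le S+p^{1/2}\varepsilon\le p^{1/2}(\lambda^{-1/2}+2\varepsilon).
$$

Let $c_j+L/2$ be the length of the longest directed path ending at $j$. Then $c$ increases by at least one along every edge, and $\|c\|\le p^{1/2}L/2$. Since $x^\sigma=x^*$ for $\sigma\in[\sigma^*]$, Lemma 3 gives

$$
\Delta\,\pi_\lambda\{\sigma\notin[\sigma^*]\}\le\langle c,\mathbb Ex^\sigma-x^*\rangle\le pL(\lambda^{-1/2}+2\varepsilon)/2 .
$$

For the second bound, apply Lemma 3 with $c=x^*/\gamma$. By (9),

$$
\gamma\Delta\,\pi_\lambda\{\sigma\notin[\sigma^*]\}\le p/\lambda+p^{1/2}\varepsilon S-S^2\le p/\lambda+p\varepsilon^2/4 .
$$

This completes the proof. ∎

## B Proof of Corollary 1

If $\Sigma=\Sigma^*$, take $\varepsilon=0$. For the sample covariance matrix, we use Theorem II.13 of Davidson and Szarek (2001). It states that, for $n\ge p$, all singular values of an $n\times p$ matrix of independent standard normal entries lie within $p^{1/2}+t$ of $n^{1/2}$ with probability at least $1-2e^{-t^2/2}$. Apply it to $X(\Sigma^*)^{-1/2}$ with $t=p^{1/2}$. Since $n\ge16p$, the hypothesis of Theorem 4 holds with $\varepsilon=6(p/n)^{1/2}\le3/2$, except with probability $2e^{-p/2}$.

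In both cases, the conditions on $\lambda$ and $n$ make the first bound of Theorem 4 at most $\alpha/4+\alpha/4$. Also, $R\le\log\kappa+2\varepsilon\le\log\kappa+3$. For a sufficiently large universal $C$, Theorem 3 bounds the total variation distance after $T$ sweeps by $\alpha/2$. Adding these error probabilities proves the corollary. ∎
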